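# Contrastive Learning is Tractable Only with the Gaussian Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Zhang, Yang and Yuan showed that InfoNCE with the Gaussian kernel is a regularized spectral clustering problem, and proposed replacing the Gaussian by other kernels. We prove that, unless P = NP, no other radial kernel that is positive definite in all dimensions has an efficiently solvable description. In unrestricted dimension, the Gaussian loss can be minimized in polynomial time. For every other such kernel and every temperature $\tau$, approximating the minimum within $c/\tau$ is NP-hard, where $c>0$ depends only on the shape of the kernel. The order is optimal, since mapping all objects to one point has error at most $2/\tau$. The same dichotomy holds for CLIP. We also construct, with no complexity assumption, pairs of similarity graphs that have the same spectrum and the same optimal Gaussian loss at every temperature, but whose optimal losses under the other kernel differ by $c/\tau$.

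## 1 Introduction

Contrastive methods such as SimCLR (Chen et al., 2020) and CLIP (Radford et al., 2021) place objects on a sphere so that a kernel on the sphere predicts which objects are paired. The standard InfoNCE loss uses the Gaussian kernel.

Tan et al. (2024) analyzed this loss in two steps. They first wrote it as a cross-entropy between two Markov random fields. They then rewrote the cross-entropy as the spectral clustering objective
$$\mathrm{tr}(Z^\top \mathbf L(\pi)Z)+\log \mathbf R(Z)$$
of the similarity graph $\pi$. The first step works for any kernel, and it led them to the Kernel-InfoNCE loss. In their experiments, sums of Laplacian and Gaussian kernels outperform the Gaussian. The second step was proved only for the Gaussian, which leaves open whether the better kernels have a similar description.

The question needs some care, because any objective is a trace plus a suitable regularizer. What makes the Gaussian identity useful is that the trace is linear, and the regularizer convex, in the Gram matrix $ZZ^\top$. Given enough dimensions, the problem can therefore be solved efficiently, as spectral clustering can.

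We show that this property characterizes the Gaussian. Consider all radial kernels that are positive definite in every dimension. This class contains the exponential kernels with exponent $\gamma\le2$, their sums, and the Cauchy kernel. For each non-Gaussian member, the minimum loss is NP-hard to approximate, however many dimensions the embedding may use.

Many hardness proofs for embeddings exploit a shortage of dimensions, which is unavailable here. Moreover, a reduction can choose only which objects attract each other, since the repulsion is fixed by the loss. We use a noisy hypercube and prove that every embedding of it with small loss is nearly linear. This supplies nearly antipodal pairs of points. An object attracted equally to two antipodal points has no preferred position under the Gaussian kernel. Under any other kernel in the class it prefers one of the two poles, and so it stores a bit. These bits encode a maximum cut.

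The construction extends to two encoders. It is also local enough to give examples that need no complexity assumption. The results are as follows.

- **A dichotomy with the optimal order of error.** For each non-Gaussian kernel, the best additive error attainable in polynomial time is $\Theta(1/\tau)$, uniformly over $\tau>0$, unless P = NP (Theorem 3.2).
- **The same dichotomy for CLIP** (Theorem 4.1).
- **An unconditional separation.** The Gaussian optimum is determined by two-dimensional Weisfeiler–Leman refinement. For the other kernels, even approximating the optimum on $n$ objects requires refinement of dimension $\Omega(n)$ (Theorem 5.2).

## 2 Background

This section fixes the notation and collects the standard facts. All proofs are in Appendix A.

### 2.1 The Kernel-InfoNCE loss

A *similarity graph* on $n\ge2$ objects is a symmetric matrix $\pi$ with nonnegative rational entries, zero diagonal and unit row sums. An *embedding* $Z$ consists of unit vectors $z_1,\dots,z_n\in\mathbb R^d$, and $G_{ij}=\langle z_i,z_j\rangle$. Under $\mathbb E_\pi$ the pair $(i,j)$ has probability $\pi_{ij}/n$. The symbols $\mathbb E_i$, $\mathbb E_{j\ne i}$ and $\mathbb E_{i,j}$ denote uniform averages, the last over all $n^2$ pairs.

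We write a kernel on the sphere as a constant multiple of $\exp(\varphi(\langle z,z'\rangle)/\tau)$, normalized so that $\varphi(0)=0$ and $\varphi(1)=1$. We call $\varphi$ the *profile* and $\tau$ the *temperature*. The loss is
$$
\mathcal L(Z)=\mathbb E_i\log \mathbb E_{j\ne i}\,e^{\varphi(G_{ij})/\tau}-\frac1\tau\,\mathbb E_\pi\varphi(G_{ij}).\tag{1}
$$
This is the cross-entropy of Tan et al., divided by $n$, minus $\log(n-1)$. Its minimum in dimension $d$ is $\mathrm{OPT}_d(\pi)$. Taking $d=n$ leaves the dimension unrestricted.

### 2.2 Positive definite kernels

The Gaussian kernel has profile $\varphi(t)=t$. The exponential kernel $\exp(-\|z-z'\|^\gamma/\tau')$ has profile $\varphi_\gamma(t)=1-(1-t)^{\gamma/2}$ and temperature $2^{-\gamma/2}\tau'$.

**Definition 2.1 (Curved profile).** A profile is *curved* if it is continuous on $[-1,1]$, is $C^2$ on $[-1,1)$, and has $\varphi'>0$ and $\varphi''>0$ on $[-1,1)$.

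**Lemma 2.2.** *Let $g$ be continuous and nonconstant, and let $g(\|z-z'\|^2)$ be positive definite on $\mathbb R^d$ for every $d$. Then this kernel is Gaussian or has a curved profile.*

For curved profiles we compare $\mathcal L$ with a quantity that does not involve the temperature:
$$\ell(Z)=\mathbb E_{i,j}\varphi(G_{ij})-\mathbb E_\pi\varphi(G_{ij}).$$
Call $Z$ *$m$-cubical* if, for uniform $i$, the vector $z_i$ is uniform on $\{\pm m^{-1/2}\}^m$.

**Lemma 2.3.** *Let $\varphi$ be curved. Every embedding satisfies $\tau\mathcal L(Z)\ge\ell(Z)-\frac1{n-1}$. An $m$-cubical embedding satisfies, for every $i$,*
$$\tau\log\mathbb E_{j\ne i}e^{\varphi(G_{ij})/\tau}\le\tau\log\mathbb E_{j}e^{\varphi(G_{ij})/\tau}\le\varepsilon_m:=\frac1{\sqrt m}+\frac1{2m\tau}.$$

### 2.3 The Gaussian kernel

The tractable side of the dichotomy follows from two known tools, convexity and random projection.

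**Proposition 2.4.** *Let $\varphi(t)=t$ and fix $\tau$. An embedding with loss at most $\mathrm{OPT}_n+\epsilon$ can be found in time polynomial in the input size and $\log(1/\epsilon)$. For any $d\le n$, a randomized polynomial-time algorithm finds an embedding in $\mathbb R^d$ with expected loss at most*
$$\mathrm{OPT}_n+\frac1\tau\,O\Big(\frac1{\sqrt d}+\frac1{\tau d}\Big).$$

### 2.4 Parity equations and cuts

A *parity system* $I$ is a list of equations $y_1y_2y_3=\pm1$, each on three variables with values in $\{\pm1\}$. Let $\mathrm{val}(I)$ be the largest fraction of equations that can hold simultaneously. Håstad (2001) proved that it is NP-hard to distinguish $\mathrm{val}(I)\ge0.99$ from $\mathrm{val}(I)\le0.51$.

For a graph $H$, let $\mathrm{cut}(H)$ be the largest fraction of edges crossing a cut. The next lemma is a variant of the gadgets of Håstad (2001) and Trevisan et al. (2000).

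**Lemma 2.5.** *From a parity system $I$ with $q$ equations one can construct, in polynomial time, a graph $H_I$ with $26q$ edges and a proper 3-coloring, such that $\mathrm{cut}(H_I)=(10+\mathrm{val}(I))/13$.*

## 3 Contrastive Learning: Kernel-InfoNCE

We first build a similarity graph $\pi_{H,m}$ from an integer $m\ge1$ and a graph $H$ with edge set $E$ and proper coloring $\chi$ by $\{1,2,3\}$. The construction uses rational constants $\kappa,\mu,\eta\in(0,1/8]$ that depend only on $\varphi$. They are chosen in (6).

Set $\rho=1/3$. A pair $x,y\in\{\pm1\}^m$ is *$r$-correlated* if its coordinate pairs are independent, have uniform marginals, and satisfy $\mathbb E x_ky_k=r$. Let $\mathcal N$ be the set of the $6^m$ triples $\mathbf x=(x^1,x^2,x^3)$ of points of $\{\pm1\}^m$ that have no coordinate in which all three agree. For uniform $\mathbf x\in\mathcal N$ and distinct colors $a,b$, the pair $(x^a,-x^b)$ is $\rho$-correlated.

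Each object has a *type*. An *anchor type* is a point $x\in\{\pm1\}^m$. A *vertex type* is a pair $(v,\mathbf x)$, with $v$ a vertex of $H$ and $\mathbf x\in\mathcal N$. We draw an ordered pair of types by one of four rules. In the table, $x$ and $\mathbf x$ are uniform, and $(u,v)$ is uniform among the $2|E|$ arcs (oriented edges) of $H$.

| Rule | Probability | Pair of types |
|---|---|---|
| stay | $1-\kappa-\mu-\mu\eta$ | $x$ and $x$ |
| noise | $\kappa$ | a $\rho$-correlated pair $x,y$ |
| pin | $\mu$ | $(u,\mathbf x)$ and $\pm x^{\chi(u)}$, with random sign and order |
| edge | $\mu\eta$ | $(u,\mathbf x)$ and $(v,\mathbf x)$ |

This distribution is symmetric, and its marginal gives the vertex types total mass $\nu=\mu/2+\mu\eta\le\mu$. Write $\nu=\nu_1/\nu_2$ with positive integers $\nu_1,\nu_2$. Each arc $(u,v)$ contributes $\nu_1$ objects of type $(u,\mathbf x)$ for each $\mathbf x$, and $(\nu_2-\nu_1)3^m$ objects of each anchor type. Thus
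$$n=2\nu_2\,6^m|E|,$$
and the fraction of objects of each type equals that type's marginal probability.

Now draw a pair of types, and independently choose a uniform object of each. If the same anchor is chosen twice, replace the second copy by the corresponding anchor of the reversed arc. The resulting law is symmetric, has uniform marginals and avoids the diagonal. Define $\pi_{H,m}$ to be $n$ times this law.

### 3.1 Main Theorem

**Lemma 3.1 (Encoding a cut).** *Let $\varphi$ be curved. There are constants $A\in\mathbb R$ and $B\in(0,1]$, depending only on $\varphi$, such that the following hold on every graph $\pi_{H,m}$.*

*(a) Every embedding, in any dimension, has $\ell(Z)\ge A-B\,\mathrm{cut}(H)-B/200$.*

*(b) Some $m$-cubical embedding has $-\mathbb E_\pi\varphi(G_{ij})\le A-B\,\mathrm{cut}(H)$.*

**Theorem 3.2.** *Let $\varphi$ be curved. There are $c,C>0$, depending only on $\varphi$, such that for every $\tau>0$ it is NP-hard to approximate $\mathrm{OPT}_d(\pi)$ within additive error $c/\tau$. This holds for every dimension $d\ge C(1+1/\tau)$, fixed or growing with $n$, and in particular for $d=n$.*

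*If $\tau$ is part of the input, approximating $\mathrm{OPT}_n(\pi)$ within $c'\log n$ is NP-hard for some $c'=c'(\varphi)>0$.*

*Proof.* See Appendix A.3. ∎

**Discussions.** Together with Lemma 2.2 and Proposition 2.4, the theorem classifies the radial kernels that are positive definite in all dimensions. Unless P = NP, only the Gaussian loss can be rewritten as an efficiently solvable eigenvalue problem or convex program. Finding a near-optimal embedding is also hard, because the loss of a given embedding can be evaluated to any fixed accuracy.

Both bounds have the optimal order. The constant embedding has loss $0$. Every embedding has loss at least $-2/\tau$, since $|\varphi|\le1$, and at least $-\log(n-1)$, since cross-entropy is nonnegative. So in the worst case, efficient algorithms improve on complete collapse by at most a constant factor.

The separation is already visible in dimension $d=R(1+1/\tau)$, independent of $n$. As $R$ grows, the attainable Gaussian error is $O(R^{-1/2})/\tau$, while the hardness bound for a curved profile stays at $c/\tau$.

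### 3.2 Applying to exponential kernels and their sums

Theorem 3.2 covers the Laplacian kernel, the kernel with $\gamma=1/2$, and the Simple Sum Kernel of Tan et al. In their appendix, the sum is implemented as a weighted sum of two losses. That objective is hard too.

**Corollary 3.3.** *Fix $\lambda\in(0,1]$, and let $\mathcal L_1,\mathcal L_2$ be the Laplacian and Gaussian losses at any fixed temperatures. Approximating the minimum of $\lambda\mathcal L_1+(1-\lambda)\mathcal L_2$ in unrestricted dimension, within some positive constant, is NP-hard.*

Hardness also appears at a polynomial rate as the exponent moves away from $2$.

**Corollary 3.4.** *Let $1\le\gamma<2$, $\varphi=\varphi_\gamma$ and $d=n$. Additive error $4(2-\gamma)/\tau$ is attainable in polynomial time. Additive error $c_0(2-\gamma)^3/\tau$ is NP-hard, for an absolute constant $c_0>0$.*

## 4 Multi-modal Learning: CLIP

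A *weighted pair graph* on $n$ images and $n$ texts is a rational doubly stochastic matrix $P$. Give the images unit vectors $u_i$ and the texts unit vectors $v_j$, and put $F_{ij}=\varphi(\langle u_i,v_j\rangle)$. Up to an additive constant, the CLIP loss with profile $\varphi$ is
$$
\mathcal L^{\rm CLIP}=\tfrac12\mathbb E_i\log\mathbb E_je^{F_{ij}/\tau}+\tfrac12\mathbb E_j\log\mathbb E_ie^{F_{ij}/\tau}-\tfrac1\tau\mathbb E_PF_{ij}.
$$

**Theorem 4.1.** *For the Gaussian profile, $\mathcal L^{\rm CLIP}$ can be minimized to any precision in polynomial time in unrestricted dimension. For a curved profile there are $c,C>0$ such that, for every $\tau>0$ and $d\ge C(1+1/\tau)$, approximating its minimum within $c/\tau$ is NP-hard.*

*Proof.* See Appendix A.4. ∎

**Discussions.** The matrix $(\langle u_i,v_j\rangle)$ need not be positive semidefinite, so two encoders can lower the repulsion by separating the modalities. The proof shows that a heavy matching between images and texts makes such a separation cost more than it saves.

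## 5 An Unconditional Bound for Spectral Methods

Can one see the failure of a spectral description without assuming P ≠ NP? We use a notion of equivalence much stronger than having equal spectra.

**Definition 5.1 ($r$-equivalence).** Spoiler and Duplicator play on two similarity graphs with $r$ pairs of pebbles. In each round Spoiler picks up a pair, Duplicator names a bijection $f$ between the two sets of objects, and Spoiler places the pair on some $i$ and $f(i)$. The graphs are *$r$-equivalent* if Duplicator can ensure forever that the pebbled correspondence preserves equality and all matrix entries.

This is the same as indistinguishability in counting logic with $r$ variables, or by $(r-1)$-dimensional Weisfeiler–Leman refinement (Cai et al., 1992; Hella, 1996).

**Theorem 5.2.**

*(a) Two 3-equivalent similarity graphs have the same spectrum, and the same Gaussian optimum $\mathrm{OPT}_n$ at every temperature.*

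*(b) Let $\varphi$ be curved, let $c,C$ be as in Theorem 3.2, and let $\tau>0$. There is $\delta>0$ such that, for infinitely many $n$, there are $\lfloor\delta n\rfloor$-equivalent similarity graphs $\pi,\pi'$ on $n$ objects with*
$$\mathrm{OPT}_n(\pi')\ge\mathrm{OPT}_d(\pi)+c/\tau\qquad\text{for all }d\ge C(1+1/\tau).$$

*Proof.* See Appendix A.5. ∎

**Discussions.** Starting from $\pi$, the identity and the all-ones matrix, build any matrix using sums, products, entrywise functions and spectral functions of symmetric matrices. By the proof of (a), its spectrum is the same for the two graphs in (b). Hence no reweighted Laplacian obtained in this way has eigenvalues that determine the Kernel-InfoNCE optimum, even approximately.

## 6 Related Work

HaoChen et al. (2021) connected a quadratic contrastive loss with spectral clustering. Tan et al. (2024), the closest work to ours, treated InfoNCE itself using the random fields of Van Assel et al. (2022), and introduced the losses studied here. Hu et al. (2023) also proposed heavy-tailed kernels for contrastive learning. Convexity of Gaussian softmax losses in the Gram matrix appears in Globerson et al. (2007) and is used for InfoNCE by Shi et al. (2026).

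Hardness of multidimensional scaling is known in fixed low dimension (Demaine et al., 2021). For contrastive objectives, Yan et al. (2025) prove PLS- and CLS-hardness of finding local optima of triplet losses. Arvanitakis et al. (2026) give lower bounds for triplet accuracy, including Unique Games hardness that does not depend on the dimension. In triplet problems the input specifies the negative pairs, whereas in (1) all pairs are negatives. Uniform repulsion is a known obstacle to local gadget reductions, as Raghavendra et al. (2012) explain for balanced separators. We know of no earlier hardness result for (1) in unrestricted dimension, and of no classification of kernels by the complexity of this loss.

Several ingredients are borrowed. Attaching variables to fixed terminals goes back to multiterminal cuts (Dahlhaus et al., 1994), and Yan et al. use heavily constrained boundary points. Noise tests and not-all-equal tests on the cube come from Khot et al. (2007) and Kalai (2002). Lemma A.2 combines hypercontractivity, used in a similar spirit for hashing by Motwani et al. (2007), with exponential random features as in Choromanski et al. (2021). The averaging in Theorem 5.2(a) is standard in semidefinite programming (Bachoc et al., 2012). Theorem 5.2(b) starts from the parity systems of Atserias and Dawar (2019).

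## 7 Conclusion

Among radial kernels that are positive definite in all dimensions, the efficiently solvable description of InfoNCE stops at the Gaussian. Every other kernel gives a loss that is hard to approximate at the largest possible order, with one encoder or two.

These are worst-case statements, and they do not conflict with the gains observed on image data. The constants are small and have not been optimized. The theorems do not cover exponents $\gamma>2$, which are not positive definite, or the Concatenation Sum Kernel, which is not radial. The correct power of $2-\gamma$ in Corollary 3.4 remains open.

## Appendix A: Proofs

### A.1 Background results

**Proof of Lemma 2.2.** By Schoenberg (1938), $g(s)=\int e^{-rs}\,d\omega(r)$ for a finite positive measure $\omega$ on $[0,\infty)$. For $t<1$, the first two derivatives of $\log g(2-2t)$ are the mean and variance of $2r$ under the probability measure proportional to $e^{-r(2-2t)}d\omega(r)$. The mean is positive because $g$ is nonconstant. The variance is positive unless $\omega$ is a point mass, which is the Gaussian case. ∎

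**Proof of Lemma 2.3.** Convexity, monotonicity and the normalization give $0<\varphi'(0)\le1$ and
$$\varphi'(0)t\le\varphi(t)\le\max(t,0).$$
In particular $\mathbb E_{i,j}\varphi(G_{ij})\ge\varphi'(0)\|\mathbb E_iz_i\|^2\ge0$. By Jensen's inequality,
$$
\tau\,\mathbb E_i\log\mathbb E_{j\ne i}e^{\varphi(G_{ij})/\tau}\ge\frac{n\,\mathbb E_{i,j}\varphi(G_{ij})-1}{n-1}\ge\mathbb E_{i,j}\varphi(G_{ij})-\frac1{n-1}.
$$
This proves the first claim.

For the second, including $j=i$ can only raise the average, since that term is the largest. For uniform $j$, the variable $G_{ij}$ is an average of $m$ independent signs. Its positive part $Y$ has mean at most $m^{-1/2}$ and changes by at most $2/m$ when one sign changes. The bounded-differences inequality gives $\log\mathbb Ee^{Y/\tau}\le\mathbb EY/\tau+1/(2m\tau^2)$. Finally, $\varphi(G_{ij})\le Y$. ∎

**Proof of Proposition 2.4.** For $\varphi(t)=t$, the loss is an average of log-sum-exp functions of $G$ minus a linear function. It is convex, and $(2/\tau)$-Lipschitz in the maximum norm. The ellipsoid method minimizes it over $\{G\succeq0,\ G_{ii}=1\}$ in the stated time (Grötschel et al., 1988). Factoring $G$ to sufficient precision gives an embedding.

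To reduce the dimension, let $\Gamma$ have $d$ rows of independent $N(0,1/d)$ entries, and put $z_i'=\Gamma z_i/\|\Gamma z_i\|$. For a fixed vector $w$ and $0<s<1$, the chi-square tail bound gives $\big|\|\Gamma w\|^2-\|w\|^2\big|\le s\|w\|^2$ except with probability $2e^{-ds^2/8}$.

If this holds for $z_i$, $z_j$ and $z_i\pm z_j$, then $\langle\Gamma z_i,\Gamma z_j\rangle$ is within $s$ of both $G_{ij}$ and $G'_{ij}$. Thus $X=G'_{ij}-G_{ij}$ satisfies $\Pr(|X|>2s)\le8e^{-ds^2/8}$, and this is trivial for $s\ge1$. It follows that
$$\mathbb E|X|=O(d^{-1/2}),\qquad \log\mathbb Ee^{X/\tau}\le O(\tau^{-1}d^{-1/2}+\tau^{-2}d^{-1}).$$
Moving the expectation over $\Gamma$ inside the logarithm in (1), by Jensen's inequality, finishes the proof. ∎

**Proof of Lemma 2.5.** Introduce one reference variable $y_0$. For an equation $y_1y_2y_3=b$, let $w=(y_1,y_2,y_3,-by_0)$. Introduce four auxiliary variables $a_1,\dots,a_4$ and the sixteen constraints $a_r=h_{rj}w_j$, where
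$$h_1=(1,1,1,1),\quad h_2=(1,-1,1,-1),\quad h_3=(1,1,-1,-1),\quad h_4=(1,-1,-1,1).$$
Negating all variables preserves the constraints, so assume $y_0=1$. The best auxiliary values violate $8-\frac12\sum_r|\langle h_r,w\rangle|$ constraints.

If the equation holds, the entries of $w$ have product $-1$. Then every $|\langle h_r,w\rangle|$ equals $2$, and four constraints are violated. Otherwise $w=\pm h_r$ for one $r$, and six are violated.

For either value of $b$, six constraints say that two variables differ and ten say that two variables agree. Represent the former by edges and the latter by paths of length two with new midpoints. This gives 26 edges per equation. With the midpoints placed optimally, the number of uncut edges equals the number of violated constraints. Hence $\mathrm{cut}(H_I)=(20+2\,\mathrm{val}(I))/26$. Color the variables $y$ by 1, the auxiliary variables by 2, and the midpoints by 3. ∎

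### A.2 Proof of the encoding lemma

Throughout this subsection $\varphi$ is curved. Put
$$\bar\varphi=\tfrac12(\varphi(1)+\varphi(-1)),\qquad\Delta=\varphi(\rho)-\varphi(-\rho)>0.$$

**Lemma A.1 (Scalar estimates).**

*(a) There is $\sigma>0$ with $\varphi(t)\ge\varphi'(0)t+\sigma t^2$ on $[-1,1]$. Any such $\sigma$ satisfies $\sigma\le\varphi'(0)\le1$ and*
$$\tfrac12(\varphi(t)+\varphi(-t))\le\bar\varphi-\sigma(1-|t|).$$

*(b) For $t_0=\pm\rho$ and $t\in[-1,1]$, we have $|\varphi(t)-\varphi(t_0)|\le\frac32|t-t_0|$.*

*(c) For every $\theta>0$ there is $M(\theta)$ such that all unit vectors $z,e,e'$ satisfy*
$$|\varphi(\langle z,e\rangle)-\varphi(\langle z,e'\rangle)|\le\theta+M(\theta)\|e-e'\|^2.$$

*(d) There are $\alpha,\beta,a>0$ such that, whenever $\rho+u\in[-1,1]$,*
$$\varphi(\rho+u)\le\varphi(\rho)+\alpha u+\beta(e^{au}-1)-\alpha u^2.$$

*Proof.* (a) The function $(\varphi(t)-\varphi'(0)t)/t^2$ extends to a continuous positive function on $[-1,1]$, so $\sigma$ exists. Taking $t=-1$ and using $\varphi(-1)<0$ gives $\sigma\le\varphi'(0)$. The even part of $\varphi$ is convex and vanishes at $0$, so it is at most $|t|\bar\varphi$. Averaging the defining inequality over $t=\pm1$ gives $\bar\varphi\ge\sigma$, and the claim follows.

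(b) A chord with an endpoint at $\pm\rho$ has positive slope, at most that of the chord from $\rho$ to $1$. That slope is at most $3/2$.

(c) Choose $r>0$ so that $|t-t'|\le r$ implies $|\varphi(t)-\varphi(t')|\le\theta$. Since $|\varphi|\le1$, we may take $M(\theta)=2/r^2$.

(d) Choose $K$ with $\varphi(\rho+u)-\varphi(\rho)-\varphi'(\rho)u\le Ku^2$ throughout the interval. Set
$$\alpha=\varphi'(-1)/4,\qquad b=\varphi'(\rho)-\alpha\ge3\alpha,\qquad a=2(K+\alpha)/\alpha,\qquad\beta=b/a.$$
Let $R(u)=\varphi(\rho+u)-\varphi(\rho)-\varphi'(\rho)u+\alpha u^2$, so that $R(u)\le(K+\alpha)u^2$. We must show
$$R(u)\le\frac ba(e^{au}-1-au).$$
For $u\ge0$ the right side is at least $abu^2/2\ge(K+\alpha)u^2$.

For $u=-v$ with $0\le v\le4/3$, the bound $\varphi'\ge4\alpha$ gives $R(u)\le(b-3\alpha)v+\alpha v^2\le(b-\alpha)v$. Using both bounds on $R$,
$$(2+av)R(u)\le2(K+\alpha)v^2+a(b-\alpha)v^2=abv^2.$$
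Now apply $e^{-x}-1+x\ge x^2/(2+x)$ with $x=av$. This last inequality is equivalent to $\tanh(x/2)\le x/2$. ∎

Fix any embedding of $\pi_{H,m}$. For $r\in[-1,1]$, let $T_r$ be the inner product of two anchors obtained by drawing $r$-correlated types and then, independently, a uniform object of each type. Define
$$U=\mathbb ET_0+\mathbb ET_0^2,\qquad D=\mathbb E(1+T_{-1})+\mathbb E(T_\rho-\rho)^2.$$
Note that $\mathbb ET_0\ge0$, as it is the squared norm of the mean anchor. The quantity $U$ measures how far independent anchors are from orthogonal. The quantity $D$ measures how far the anchors are from their intended angles.

**Lemma A.2 (Rigidity of the anchors).** *With $C_1=\alpha+\beta e^{2a}$,*
$$\mathbb E\varphi(T_\rho)\le\varphi(\rho)+C_1U-\frac\alpha9D.$$

*Proof.* We bound the linear and exponential terms of Lemma A.1(d) separately.

**Step 1: the linear term.** Let $\bar z(x)$ be the mean embedding of the anchors of type $x$. Let $W_k\ge0$ be the sum of the squared norms of its Fourier coefficients of degree $k$. Then $\sum_kW_k\le1$ and $\mathbb ET_r=\sum_kr^kW_k$. Therefore
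$$\mathbb ET_\rho\le W_0+\rho W_1+\rho^2(1-W_1),\qquad\mathbb E(1+T_{-1})\le2(1-W_1).$$
Since $W_0=\mathbb ET_0\le U$ and $\rho-\rho^2=2/9$,
$$\mathbb ET_\rho-\rho\le U-\tfrac19\mathbb E(1+T_{-1}).\tag{2}$$

**Step 2: the exponential term.** Put $p=1+\rho$. The hypercontractive inequality (O'Donnell, 2014, Chapter 9) states that every real function $f$ on the cube satisfies
$$\mathbb Ef(x)f(y)\le(\mathbb E|f|^p)^{2/p}$$
for $\rho$-correlated $x,y$.

Let $g$ be a standard Gaussian vector. Let $f_g(x)$ be the average of $e^{\sqrt a\langle g,z_i\rangle}$ over anchors of type $x$, and let $Y_g$ be the average of $e^{p\sqrt a\langle g,z_i\rangle}$ over all anchors. By Jensen's inequality, $\mathbb E_xf_g(x)^p\le Y_g$. For unit vectors, $\mathbb E_ge^{s\langle g,z+z'\rangle}=e^{s^2(1+\langle z,z'\rangle)}$. Hence
$$
e^a\,\mathbb Ee^{aT_\rho}=\mathbb E_g\mathbb Ef_g(x)f_g(y)\le\mathbb E_gY_g^{2/p}\le(\mathbb E_gY_g^2)^{1/p}=e^{pa}\big(\mathbb Ee^{p^2aT_0}\big)^{1/p}.
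$$
The last expectation is at least $1$ because $\mathbb ET_0\ge0$, so the exponent $1/p$ may be dropped. Also $p^2\le2$, and $e^{st}\le1+st+e^st^2$ for $s\ge0$ and $|t|\le1$. Thus
$$\mathbb Ee^{a(T_\rho-\rho)}-1\le e^{2a}U.\tag{3}$$

Take expectations in Lemma A.1(d) with $u=T_\rho-\rho$, and insert (2) and (3). ∎

**Lemma A.3 (Reading one edge).** *Let $z,z',e_+,e_-,f_+,f_-$ be unit vectors. Let $s,s'$ be the signs of $\langle z,e_+\rangle$ and $\langle z',f_+\rangle$, with the sign of zero taken to be $1$. Put $M=M(\eta^2/\sigma)$ and*
$$\xi^2=(1+\langle e_+,e_-\rangle)+(1+\langle f_+,f_-\rangle)+(\langle e_+,f_-\rangle-\rho)^2.$$
*Then*
$$
\frac14\sum_\pm\big[\varphi(\langle z,e_\pm\rangle)+\varphi(\langle z',f_\pm\rangle)\big]+\eta\varphi(\langle z,z'\rangle)\le\bar\varphi+\eta\varphi(-\rho ss')+\frac{6\eta^2}\sigma+(M+6)\xi^2.\tag{4}
$$

*Proof.* Let $\delta=\|z-se_+\|$ and $\delta'=\|z'-s'f_+\|$, so that $\delta^2=2(1-|\langle z,e_+\rangle|)$, and likewise for $\delta'$. Use Lemma A.1(c) to replace $e_-,f_-$ by $-e_+,-f_+$, and then apply Lemma A.1(a). The first term on the left of (4) is at most
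$$\bar\varphi-\frac\sigma4(\delta^2+\delta'^2)+\frac{\eta^2}{2\sigma}+M\xi^2.$$

Next, $|\langle e_+,f_+\rangle+\rho|\le\|f_++f_-\|+\xi\le3\xi$. It follows that $|\langle z,z'\rangle+\rho ss'|\le\delta+\delta'+3\xi$. By Lemma A.1(b), the second term is at most
$$\eta\varphi(-\rho ss')+\tfrac32\eta(\delta+\delta')+\tfrac92\eta\xi.$$

Add the two bounds. Use $\frac32\eta\delta-\frac\sigma4\delta^2\le\frac{9\eta^2}{4\sigma}$, the same for $\delta'$, and $\frac92\eta\xi\le\eta^2+6\xi^2\le\eta^2/\sigma+6\xi^2$. ∎

**Proof of Lemma 3.1.** Define
$$A=-\big[(1-\kappa-\mu-\mu\eta)+\kappa\varphi(\rho)+\mu\bar\varphi+\mu\eta\varphi(-\rho)\big],\qquad B=\mu\eta\Delta.\tag{5}$$
Here $\eta,\kappa,\mu\in(0,1/8]$ are rationals chosen in this order, each within a factor two of the largest value allowed, subject to
$$\eta\le\frac{\sigma\Delta}{1400},\qquad\kappa\le\frac\sigma{3C_1},\qquad\mu\le\min\Big\{\frac{\eta^2}{\sigma^2},\ \frac{\kappa\alpha}{18(M+6)}\Big\}.\tag{6}$$
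None of these constants depends on $H$, $m$ or $\tau$. Steps 1 and 2 prove (a), and Step 3 proves (b).

**Step 1: the repulsion controls $U$.** By Lemma A.1(a),
$$\mathbb E_{i,j}\varphi(G_{ij})\ge\sigma\big(\|\mathbb E_iz_i\|^2+\mathbb E_{i,j}G_{ij}^2\big).$$
Anchors have mass $1-\nu\ge7/8$, so $\mathbb E_{i,j}G_{ij}^2\ge\frac13\mathbb ET_0^2$. Split $\mathbb E_iz_i$ into the contributions of the anchors and of the other objects. The inequality $\|w+w'\|^2\ge\frac12\|w\|^2-\|w'\|^2$ gives $\|\mathbb E_iz_i\|^2\ge\frac13\mathbb ET_0-\mu^2$. Therefore
$$\mathbb E_{i,j}\varphi(G_{ij})\ge\frac\sigma3U-\sigma\mu^2.\tag{7}$$

**Step 2: the attraction is bounded by a cut.** Undoing the replacement of repeated anchors can only increase $\mathbb E_\pi\varphi(G_{ij})$, since $\varphi$ is largest at $1$. We may therefore work with independently chosen objects. The stay rule contributes at most $1-\kappa-\mu-\mu\eta$, and the noise rule contributes $\kappa\,\mathbb E\varphi(T_\rho)$.

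For the other two rules, draw $\mathbf x\in\mathcal N$ uniformly. Then make the following choices independently:

- for each color $k$ and each sign, a uniform anchor of type $\pm x^k$, with embedding $e_{k,\pm}$;
- for each non-isolated vertex $v$, a uniform object of type $(v,\mathbf x)$, with embedding $z_v$.

For every outcome, the signs $s_v$ of $\langle z_v,e_{\chi(v),+}\rangle$ define a cut of $H$. Draw an independent uniform arc $(u,v)$, and apply Lemma A.3 to $z_u,z_v,e_{\chi(u),\pm},e_{\chi(v),\pm}$.

The pin and edge rules together contribute exactly $\mu$ times the expectation of the left side of (4). Since $\chi(u)\ne\chi(v)$, the types $x^{\chi(u)}$ and $-x^{\chi(v)}$ are $\rho$-correlated, so $\mathbb E\xi^2\le2D$. Also
$$\mathbb E\varphi(-\rho s_us_v)\le\varphi(-\rho)+\Delta\,\mathrm{cut}(H).$$
Combining these bounds with Lemma A.2 and (7) gives
$$
\ell(Z)\ge A-B\,\mathrm{cut}(H)+\Big(\frac\sigma3-\kappa C_1\Big)U+\Big(\frac{\kappa\alpha}9-2\mu(M+6)\Big)D-\sigma\mu^2-\frac{6\mu\eta^2}\sigma.
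$$
By (6), the coefficients of $U$ and $D$ are nonnegative. The last two terms have total size at most $7\mu\eta^2/\sigma\le B/200$. This proves (a).

**Step 3: a cut gives an embedding.** Let $(s_v)$ be a maximum cut. Embed each anchor of type $x$ at $x/\sqrt m$, and each object of type $(v,\mathbf x)$ at $s_vx^{\chi(v)}/\sqrt m$. This embedding is $m$-cubical. It is constant on types, so the replacement of repeated anchors has no effect.

Under the stay and pin rules, $\varphi(G_{ij})$ has mean $1$ and $\bar\varphi$ respectively. Under the noise rule, $G_{ij}$ has mean $\rho$. Under the edge rule, given the arc, $G_{ij}$ has mean $-\rho s_us_v$. Jensen's inequality now gives $\mathbb E_\pi\varphi(G_{ij})\ge-A+B\,\mathrm{cut}(H)$. ∎

### A.3 Proofs of the main theorem and its corollaries

**Proof of Theorem 3.2.** Set $c=B/200$, $C=(400/B)^2$ and $m=\lceil C(1+1/\tau)\rceil$. Given a parity system $I$ with $q$ equations, construct $\pi=\pi_{H_I,m}$. It has $n=52\nu_26^mq$ objects and is computable in time polynomial in $n$.

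Our choice of $m$ gives $\frac1{n-1}\le\varepsilon_m\le B/200$. By Lemmas 2.3, 2.5 and 3.1, for every $d\ge m$,
$$
\Big|\tau\,\mathrm{OPT}_d(\pi)-A+B\,\frac{10+\mathrm{val}(I)}{13}\Big|\le\frac B{100}.\tag{8}
$$
The ranges of $\tau\,\mathrm{OPT}_d$ for $\mathrm{val}(I)\ge0.99$ and for $\mathrm{val}(I)\le0.51$ are therefore separated by at least
$$B\Big(\frac{0.48}{13}-\frac2{100}\Big)>3c.$$
An estimate within $c/\tau$, compared with a fixed rational threshold, distinguishes the two cases. Håstad's theorem gives the first claim.

For the second claim take $\tau=1/\lceil\log(q+1)\rceil$. Then $m=O(\log q)$, so $n$ is polynomial in $q$ and $c/\tau=\Omega(\log n)$. ∎

**Proof of Corollary 3.3.** Let the temperatures be $\tau_1,\tau_2$. Define $\tau$ and $\varphi$ by
$$\frac1\tau=\frac\lambda{\tau_1}+\frac{1-\lambda}{\tau_2},\qquad\frac{\varphi(t)}\tau=\frac{\lambda\varphi_1(t)}{\tau_1}+\frac{(1-\lambda)t}{\tau_2}.$$
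This profile is curved. The proof of Lemma 2.3 also applies to the Gaussian profile, so we may add its bounds for the two losses. It follows that $\tau(\lambda\mathcal L_1+(1-\lambda)\mathcal L_2)$ is always at least $\ell(Z)-\frac1{n-1}$. On cubical embeddings it is at most $-\mathbb E_\pi\varphi(G_{ij})+\varepsilon_m$, with $\varepsilon_m$ evaluated at temperature $\min(\tau_1,\tau_2)$. Hence (8) holds for the combined loss when $m$ is a large enough constant. ∎

**Proof of Corollary 3.4.** For $u\in[0,2]$ and $r\in[1/2,1]$ we have $|u^r\log u|\le2\log2$. Integrating in $r$ gives $|\varphi_\gamma(t)-t|\le(2-\gamma)\log2$. The loss therefore differs from the Gaussian loss by at most $2(2-\gamma)(\log2)/\tau$ on every embedding. Since $\log 2<1$, a sufficiently accurate Gaussian minimizer has the claimed error.

For the lower bound we track (6). Since $\varphi_\gamma''\ge(2-\gamma)/16$, we may take $\sigma=(2-\gamma)/32$. Uniformly in $\gamma\in[1,2)$, the constant $K$ can be taken bounded, and $\varphi_\gamma'(-1)\ge1/4$. Thus $\alpha$, $\Delta$ and $C_1$ are all $\Theta(1)$.

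The function $\varphi_\gamma(\langle z,e\rangle)=1-(\|z-e\|/\sqrt2)^\gamma$ is 2-Lipschitz in $e$, so $M(\theta)=1/\theta$ is valid. Then $\eta$ and $\kappa$ are $\Theta(\sigma)$, $M=\Theta(1/\sigma)$ and $\mu=\Theta(\sigma^2)$. Hence $c=\Theta(\sigma^3)$. ∎

### A.4 Proof of Theorem 4.1

The Gaussian loss is convex in the Gram matrix of the $2n$ vectors, so the proof of Proposition 2.4 applies.

Let $\varphi$ be curved and put $\theta=B/400$. Choose a rational $\zeta\in(0,1)$ with
$$2\zeta M(\theta)\le(1-\zeta)|\varphi(-1)|/4.$$
Take $\pi=\pi_{H_I,m}$ and $P=(1-\zeta)\mathrm{Id}+\zeta\pi$. For any pair of embeddings, Jensen's inequality gives
$$
\tau\mathcal L^{\rm CLIP}\ge(1-\zeta)\big[\mathbb E_{i,j}F_{ij}-\mathbb E_iF_{ii}\big]+\zeta\big[\mathbb E_{i,j}F_{ij}-\mathbb E_\pi F_{ij}\big].
$$

Let $S=\mathbb E_i\|u_i-v_i\|^2$, and let $\bar u,\bar v$ be the mean vectors. Since $\varphi(t)\ge\varphi'(0)t$ and $0<\varphi'(0)\le1$,
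$$\mathbb E_{i,j}F_{ij}\ge\varphi'(0)\langle\bar u,\bar v\rangle\ge-\tfrac14\|\bar u-\bar v\|^2\ge-S/4.$$
Bounding $\varphi$ by its chord over $[-1,1]$ gives $\mathbb E_iF_{ii}\le1-(1-\varphi(-1))S/4$. So the first bracket is at least $-1+|\varphi(-1)|S/4$.

In the second bracket, replace $v_j$ by $u_j$ using Lemma A.1(c). The index $j$ is uniform in both averages, so the bracket is at least $\ell(u_1,\dots,u_n)-2\theta-2M(\theta)S$. By the choice of $\zeta$, the total coefficient of $S$ is nonnegative. Lemma 3.1(a) then gives
$$\tau\mathcal L^{\rm CLIP}\ge-(1-\zeta)+\zeta\big(A-B\,\mathrm{cut}(H_I)-B/100\big).$$

Conversely, use the embedding of Lemma 3.1(b) for both modalities. By Lemma 2.3,
$$\tau\mathcal L^{\rm CLIP}\le-(1-\zeta)+\zeta\big(A-B\,\mathrm{cut}(H_I)\big)+\varepsilon_m.$$
Take $C=(400/(\zeta B))^2$ and $m=\lceil C(1+1/\tau)\rceil$, so that $\varepsilon_m\le\zeta B/200$. The argument following (8) applies with $c=\zeta B/200$. ∎

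### A.5 Proof of Theorem 5.2

**Part (a).** We use the standard description of two-dimensional Weisfeiler–Leman refinement. Its stable coloring partitions the ordered pairs of objects, and the diagonal is a union of color classes. The indicator matrices of the classes span a matrix algebra $\mathcal A$. This algebra contains $\pi$, $\mathrm{Id}$ and the all-ones matrix $J$, and is closed under transposition and entrywise functions.

For 3-equivalent graphs, corresponding classes have the same sizes and intersection numbers. Matching them gives a linear bijection $\Psi:\mathcal A\to\mathcal A'$ with $\Psi(\pi)=\pi'$. It preserves products, transposition, entrywise operations, $\mathrm{Id}$, $J$, traces and sums of entries. It therefore preserves spectra and positive semidefiniteness.

Let $G$ be an optimal Gaussian Gram matrix for $\pi$, and let $\bar G$ be its orthogonal projection onto $\mathcal A$. The projection averages over color classes, so $\bar G$ is symmetric with unit diagonal. Its negative part $N\succeq0$ is a polynomial in $\bar G$, and so lies in $\mathcal A$. Hence
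$$0\le\langle G,N\rangle=\langle\bar G,N\rangle=-\|N\|_F^2,$$
which shows $\bar G\succeq0$.

Regard (1) as a convex function of the matrix $G$. Its gradient at $\bar G$ is $(Q-\pi)/(n\tau)$, where $Q$ is the row normalization of the matrix $K$ with off-diagonal entries $e^{\bar G_{ij}/\tau}$ and zero diagonal. The row sums of $K$ are the entries of $KJ\in\mathcal A$, so $Q\in\mathcal A$. The gradient is thus orthogonal to $G-\bar G$, and convexity shows that $\bar G$ is optimal.

The matrix $\Psi(\bar G)$ is a feasible Gram matrix for $\pi'$. It has the same loss, because $\Psi$ preserves every operation in (1). So $\mathrm{OPT}_n(\pi')\le\mathrm{OPT}_n(\pi)$, and symmetry gives equality.

**Part (b).** View a parity system as a structure whose elements are its variables and equations. Its relations record the right-hand side and the first, second and third variable of each equation. Atserias and Dawar (2019, Section 3) prove the following. There is $\delta_0>0$ such that, for infinitely many $q$, there are systems $I,I'$ with $q$ equations each, with $\mathrm{val}(I)=1$ and $\mathrm{val}(I')\le0.51$, on which Duplicator wins the bijective game with $r=\lfloor\delta_0q\rfloor$ pebbles.

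Take $m$ as in the proof of Theorem 3.2, and put $\pi=\pi_{H_I,m}$ and $\pi'=\pi_{H_{I'},m}$. The gap between the optima follows from (8).

Each equation contributes 52 arcs, and hence a fixed number of objects. We may therefore name each object by an equation and a tag from a fixed finite set. An entry $\pi_{ij}$ is determined by $q$, the two tags, and the following data about the two equations:

- whether they are equal, and their right-hand sides;
- which of their variables coincide;
- the number of equations in which each of their variables occurs.

Indeed, these data determine the colors, degrees and adjacency of the relevant vertices of $H_I$, and whether two anchors are equal or correspond under arc reversal. Each datum is expressible in counting logic with two additional variables. It is therefore preserved in every winning position of the $r$-pebble game on $I,I'$ that uses at most $r-2$ pebbles.

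To play on $\pi,\pi'$ with $r-2$ pebbles, Duplicator treats each pebble as lying on its object's equation. Her winning bijections send equations to equations. She applies them to the equation and leaves the tag unchanged. This preserves equality and all entries, so $\pi$ and $\pi'$ are $(r-2)$-equivalent. Since $n=52\nu_26^mq$ with $m$ fixed, $r-2\ge\delta n$ for some $\delta>0$ and all large $q$. ∎
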